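# Approximation Thresholds for a Class of Quadratic Bilevel Programming Problems with Coupling Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how closely the global minimum of a bilevel program can be approximated in polynomial time, when the upper level has a positive definite least squares objective and the lower level is a strictly convex quadratic program. A class is specified by fixing the coefficient matrices, which act on any number of columns of variables, while the constraint polyhedra are arbitrary. Coupling constraints are allowed. The lower level constraints may depend on the upper level variable, but must act on the lower level variable through a fixed matrix of full row rank. Assume $P\neq NP$. For every such class, the threshold for approximating the optimal value equals the worst case gap of one convex relaxation. This gap lies between $1+\kappa/2$ and $1+\kappa$, where $\kappa$ is the value of a semidefinite program in the fixed matrices. Hence a constant factor is attainable exactly when $\kappa$ is finite. In that case, two convex quadratic programs give a feasible point within any factor above $1+\kappa$. The threshold is exactly $1+\kappa$ under a dimension condition, which holds when the upper level constraint is an arbitrary polyhedron in the upper level variable.

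**Keywords** Bilevel programming problems · Coupling constraints · Convex relaxation · Hardness of approximation

**Mathematics Subject Classification (2020)** 90C26, 90C33, 90C60, 68W25

## 1 Introduction

A bilevel programming problem with a unique lower level solution can be written as

$$(BP)\qquad \min_x\ F(x,y(x))\quad\text{subject to}\quad (x,y(x))\in\mathcal Z,$$

where $y(x)$ solves a lower level problem with parameter $x$. The set $IR$ of feasible pairs $(x,y(x))$ is the inducible region. An upper level constraint that involves $y$ is a coupling constraint.

Descent methods move inside $IR$ and look for a local solution. Examples are the methods of Savard and Gauvin [21] and of Vicente et al. [26]. Khatana and Panda [10] give an active set descent scheme for a strictly convex upper level objective, a strictly convex quadratic lower level and coupling constraints. They assume a feasible starting point, a connected feasible set and the linear independence constraint qualification ($LICQ$) at the lower level. In their experiments, this local scheme reproduces the reference solutions of the test problems. It is natural to ask what strict convexity at both levels guarantees about the global minimum, and which coupling constraints are compatible with such a guarantee.

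For general data the known answers are negative. Linear bilevel programming is strongly $NP$-hard [8], has no constant factor approximation unless $P=NP$ [3], and stays $NP$-hard with one upper level variable [25]. Positive results exist for special models, such as network pricing [19] and continuous network design [7]. Sankaranarayanan and Vatsalya [20] prove additive bounds for integer followers. Li et al. [12] construct converging upper and lower bounds, with a rate that assumes strong convexity of $x\mapsto F(x,y(x))$.

Another approach penalizes a gap function of the lower level (Marcotte and Zhu [13], Ye et al. [27]). The weight is taken large to obtain exactness. The penalized problem is then nonconvex in general and can have infeasible local minimizers (Kalmoun [9]). Here we use only weights for which the penalized problem is convex, and we prove that no polynomial time bound has a better worst case factor.

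We consider the following class. A *pattern* $\Pi$ consists of rational matrices $H,Q,B,E$ and $A_j=[L_j\ M_j]$ for $j\in\Lambda_q:=\{1,\dots,q\}$, where $A_j$ has $r_j\ge1$ rows. The variables are matrices $x\in\mathbb R^{n\times N}$ and $y\in\mathbb R^{m\times N}$, and $z$ denotes $x$ stacked on $y$.

$$CQBP(\Pi)\qquad
\begin{aligned}
\min_x\quad & F(z)=\langle z-\bar z,H(z-\bar z)\rangle\\
\text{subject to}\quad & Ez\in Z,\\
& y=\operatorname*{argmin}_{y}\Big\{\tfrac12\langle y,Qy\rangle+\langle Bx+c,y\rangle \;:\; L_jx+M_jy\in Y_j,\ j\in\Lambda_q\Big\}.
\end{aligned}$$

An *instance* consists of the number $N$ of columns, rational matrices $\bar z$ and $c$, and nonempty rational polyhedra $Z,Y_1,\dots,Y_q$ given by inequalities. The columns may represent products, arcs or periods, and the polyhedra may link them in any way. The optimal value is $F^*$, with $F^*=\infty$ if $IR$ is empty.

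Let $M$ be the matrix obtained by stacking the $M_j$, and let $r=\sum_j r_j$. The following assumptions hold throughout.

(a) $H$ is symmetric and positive definite.

(b) $Q$ is symmetric and positive definite.

(c) $M$ has full row rank $r$.

(d) $q\geq 1$, and there is no nonempty $J\subseteq\Lambda_q$ with $C_j=0$ and $S_{ji}=0$ for all $j\in J$, $i\notin J$. Here $C_j=L_j-M_jQ^{-1}B$ and $S_{ji}=M_jQ^{-1}M_i^T$.

Assumption (d) costs no generality. The multipliers of such a set $J$ do not depend on $x$, so they can be computed first and absorbed in $c$. If no block remains, the problem is a convex quadratic program.

Assumption (c) does not limit the number of inequalities describing $Y_j$. With $N=1$, the model includes the problems of [10] with quadratic $F$, normalized to have unconstrained minimum zero, whose lower level constraints can be written as $Lx+y\in Y$. Example 4.1 shows that no constant factor is possible for unrestricted lower level constraints.

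Section 2 attaches to $\Pi$ a subspace $V$, a number $\kappa\in(0,\infty]$ and the worst case gap $\gamma$ of a convex relaxation. We prove the following.

1. If $\kappa<\infty$, then $IR$ is homeomorphic to a polyhedron. For every feasible instance, two convex quadratic programs give a feasible point within any fixed factor above $1+\kappa$ (Theorem 3.1).
2. The value $F^*$ can be estimated in polynomial time within every factor above $\gamma$. Every factor below $\gamma$ is $NP$-hard, even under $LICQ$ and with a feasible point supplied (Theorem 3.2).
3. We have $1+\kappa/2\le\gamma\le1+\kappa$, and $\gamma=1+\kappa$ if $\dim V=r$ (Theorem 3.3).

Several ideas come from earlier work. The relaxation is a Lagrangian bound of Shor type, see [16]. The correction step adapts Minty's parametrization [15] and Fitzpatrick's inequality [6]. Blockwise weights, their exactness after repetition, and the inertia argument of Lemma 3.6 are familiar in robust control [14, 22]. Turning a gap instance into a hardness result follows the plan of Raghavendra [17] for constraint satisfaction, although no Unique Games assumption is needed here. Our source of hardness is norm maximization over polytopes, which Brieden [2] showed to be inapproximable.

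Section 2 contains the definitions, Section 3 the algorithm and the proofs, and Section 4 some examples.

## 2 Preliminaries

**Notations:** $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. The support function and normal cone of a set $Y$ are $\sigma_Y$ and $N_Y$. The matrix $[u,v]$ has the columns of $u$ followed by those of $v$. For a subspace $U$, the space $U^N$ consists of matrices with $N$ columns in $U$. A quadratic form on $U$ is extended to $U^N$ by summing over columns. Vector inequalities are componentwise.

Let $\lambda\in\mathbb R^{r\times N}$ have row blocks $\lambda_j$, and write $a_j=A_jz$. We call $\zeta=(x,y,\lambda)$ *stationary* if

$$Qy+Bx+c+M^T\lambda=0.$$

By (c), $z$ then determines $\lambda$, and $\|\lambda\|=O(\|z\|+\|c\|)$ uniformly in $N$. Define the gaps

$$G_j(\zeta)=\sigma_{Y_j}(\lambda_j)-\langle\lambda_j,a_j\rangle\quad\text{if }a_j\in Y_j,\qquad G_j(\zeta)=\infty\quad\text{otherwise},$$

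and let $G=(G_1,\dots,G_q)$. We have $G_j\ge0$, with equality exactly when $\lambda_j\in N_{Y_j}(a_j)$.

A stationary point with $G=0$ is a *KKT point*. By (b) and (c), each $x$ belongs to exactly one KKT point, whose $y$ component is $y(x)$. A KKT point with $Ez\in Z$ is called *feasible*, and we identify these points with $IR$.

The difference of two stationary points lies in $\Sigma^N$, where

$$\Sigma=\{(x,y,\lambda)\in\mathbb R^{n+m+r}: Qy+Bx+M^T\lambda=0\}.$$

The directions that do not affect the upper level constraints form the subspace

$$V=\{\zeta\in\Sigma: Ez=0\}.$$

When needed, we write $z(\zeta)$, $a_j(\zeta)$ and $\lambda_j(\zeta)$ for the components of $\zeta$. On $\Sigma$ consider the quadratic forms

$$\|\zeta\|_H^2=\langle z,Hz\rangle,\qquad \omega_j(\zeta)=\langle\lambda_j,a_j\rangle,\qquad \omega_\tau=\sum_j\tau_j\omega_j .$$

The first is positive definite, with inner product $\langle\cdot,\cdot\rangle_H$. The definition of $\Sigma$ gives

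$$\sum_j\omega_j(\zeta)=-\langle y,Qy\rangle\qquad\text{if }\zeta\in\Sigma^N\text{ and }x=0. \tag{1}$$

The set of permitted weights is

$$D=\{\tau\in\mathbb R^q_+ : \omega_\tau\le\|\cdot\|_H^2\text{ on }\Sigma\}.$$

**Definition 2.1** *A triple $(\tau,\nu,V_-)$ is admissible with parameter $k$ if $\tau\in D$, $0<\nu\le k\tau$, and $V_-$ is an $r$-dimensional subspace of $V$ on which $\|\cdot\|_H^2+\omega_\nu$ is negative definite. The infimum of such $k$ is denoted by $\kappa$, with $\inf\emptyset=\infty$.*

For each $k>\kappa$ there is a rational admissible triple with parameter $k$. To obtain one, start from a smaller parameter, shrink $\tau$ slightly into the interior of $D$, and perturb the triple.

**Definition 2.2** *Let $\Omega$ be the polyhedron of stationary points with $Ez\in Z$ and all $G_j$ finite. Put*

$$R_\tau=\inf_{\zeta\in\Omega}\ \big(F(z)+\tau^TG(\zeta)\big),\qquad R=\sup_{\tau\in D}R_\tau .$$

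*The gap $\gamma$ of the pattern is the supremum of $F^*/R$ over all instances with $0<R<\infty$.*

We use the fact that rational convex quadratic programs can be solved exactly in polynomial time [11]. We also use the hardness of Label Cover. An instance of that problem is a bipartite graph whose right vertices have equal degree, with a map $\pi_e$ from left labels to right labels for each edge $e$. A labeling satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end.

**Theorem 2.1** ([1, 18]) *For every $\epsilon>0$ there are finite label sets for which it is $NP$-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most an $\epsilon$ fraction.*

## 3 Methodology

The argument has three steps.

- A minimizer of the relaxation is moved along $V_-$ until it becomes a KKT point. This does not change $Ez$, and the gaps bound the length of the move.
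- Any instance is enlarged by columns that encode Label Cover. A satisfying labeling lets the leader cancel the gaps at the price charged by the relaxation. Without a good labeling, the new columns are almost useless.
- Instances with a large gap are built from a certificate that no admissible triple with a given parameter exists.

The first lemma describes the price of cancelling a vector of gaps.

**Lemma 3.1** *(i) The set $D$ is compact and convex, and it has a positive interior point.*

*(ii) If $g\in\mathbb R_+^q$ and $s>\sigma_D(g)$, then there are $N'$ and a rational $\xi\in\Sigma^{N'}$ with $\|\xi\|_H^2<s$ and $\omega_j(\xi)>g_j$ for all $j$.*

*Proof* (i) The set is closed and convex and contains all small $\tau\ge0$. If it were unbounded, some nonzero $\tau\ge0$ would satisfy $\omega_\tau\le0$ on $\Sigma$. Let $J$ be its support. In the coordinates $(x,\lambda)$ of $\Sigma$,

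$$\omega_\tau=\sum_{j\in J}\tau_j\lambda_j^T\Big(C_jx-\sum_iS_{ji}\lambda_i\Big).$$

For fixed $(\lambda_j)_{j\in J}$, this is affine in the remaining variables and bounded above. Hence $C_j=0$ and $S_{ji}=0$ for $j\in J$, $i\notin J$, contrary to (d).

(ii) The vectors $(\|\xi\|_H^2,\omega_1(\xi),\dots,\omega_q(\xi))$, taken over all $N'$ and $\xi$, form a convex cone, since concatenation adds them. Suppose this cone misses the open set $\{t:t_0<s,\ t_j>g_j\ \forall j\}$. Separation gives a nonzero $(\tau_0,\tau)\ge0$ with

$$\omega_\tau\le\tau_0\|\cdot\|_H^2\ \text{ on }\Sigma,\qquad \tau_0s\le\tau^Tg .$$

The proof of (i) excludes $\tau_0=0$. So $\tau/\tau_0\in D$ and $s\le\sigma_D(g)$, a contradiction. The required inequalities are strict, so $\xi$ can be taken rational. □

**Lemma 3.2** *(i) For $\tau\in D$, the number $R_\tau$ is the value of a convex quadratic program of polynomial size. Moreover,*

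$$R=\inf_{\zeta\in\Omega}\big(F(z)+\sigma_D(G(\zeta))\big)\le F^*, \tag{2}$$

*and $R=0$ implies $F^*=0$.*

*(ii) If $\hat\zeta$ is stationary and $\zeta$ is a KKT point, then $-\omega_j(\zeta-\hat\zeta)\le G_j(\hat\zeta)$ for all $j$.*

*Proof* (i) Write $Y_j=\{a:P_j(a)\le p_j\}$ with $P_j$ linear. By linear programming duality,

$$\sigma_{Y_j}(\lambda_j)=\min\{p_j^T\mu: P_j^*(\mu)=\lambda_j,\ \mu\ge0\}. \tag{3}$$

On the stationary set, the quadratic part of $F-\sum_j\tau_j\langle\lambda_j,a_j\rangle$ is $\|\cdot\|_H^2-\omega_\tau\ge0$. This gives the convex quadratic program.

The equality in (2) is the minimax theorem [24], since $D$ is compact and the objective is continuous, convex in $\zeta$ and affine in $\tau$. The inequality holds because $G=0$ at feasible points. If $R=0$, a minimizer for a positive $\tau\in D$ has $F=0$ and $G=0$.

(ii) We may assume $\hat a_j\in Y_j$. Then $G_j(\hat\zeta)\ge\langle\hat\lambda_j,a_j-\hat a_j\rangle$ and $0\ge\langle\lambda_j,\hat a_j-a_j\rangle$. Adding these inequalities proves the claim. □

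### 3.1 General Outline of the Method

---

**Algorithm 1:** Relaxation and correction for $CQBP(\Pi)$

**Step 0:** Fix a rational admissible triple $(\tau,\nu,V_-)$ with parameter $k$.

**Step 1:** If $\Omega=\emptyset$, report infeasibility. Otherwise compute a minimizer $\hat\zeta$ of $F+\tau^TG$ over $\Omega$.

**Step 2:** Compute a minimizer $\zeta$ of $\nu^TG$ over $\hat\zeta+V_-^N$, and return its components $(x,y)$.

---

**Theorem 3.1** *Suppose $\kappa<k<\infty$.*

*(i) For each stationary $\hat\zeta$, the set $\hat\zeta+V_-^N$ contains exactly one KKT point.*

*(ii) $IR$ is homeomorphic to a polyhedron. In particular, it is empty or contractible.*

*(iii) Algorithm 1 runs in polynomial time. It either reports infeasibility correctly or returns a feasible point with*

$$F(z)\le(1+k)R_\tau\le(1+k)F^*.$$

*Proof* (i) Write $a=(a_1,\dots,a_q)$. The form $\omega_\nu$ is negative definite on $V_-$ and vanishes where $a=0$. So $a$ maps $V_-$ bijectively onto $\mathbb R^r$, and $\lambda=-Ta$ on $V_-$ for some matrix $T$. Let $\Gamma$ be block diagonal with blocks $\nu_jI_{r_j}$. Then $a^T\Gamma Ta=-\omega_\nu>0$ for $a\ne0$.

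Put $Y=Y_1\times\dots\times Y_q$. Its normal cones are invariant under $\Gamma$. Hence a point of $\hat\zeta+V_-^N$ is a KKT point exactly when

$$\Gamma\big(\hat\lambda-T(a-\hat a)\big)\in N_Y(a).$$

This is a strongly monotone affine variational inequality on a nonempty closed convex set. It has a unique solution, which depends continuously on $\hat\zeta$ [5].

(ii) Fix a stationary $\zeta^0$ and a complement $V_c$ of $V_-$ in $\Sigma$. Moving along $V_-^N$ does not change $Ez$. So (i) defines a continuous bijection from the polyhedron $\{\zeta\in\zeta^0+V_c^N:Ez\in Z\}$ onto the feasible points. Its inverse is an affine projection.

(iii) Feasible points lie in $\Omega$, so a report of infeasibility is correct. Step 1 is a convex quadratic program by Lemma 3.2. So is Step 2, by (3) and the negativity of $\omega_\nu$ on $V_-$. By (i), the minimum in Step 2 is zero, and its minimizer is a KKT point. This point is feasible because $Ez=E\hat z$.

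Put $\Delta=\zeta-\hat\zeta$ and $t=\tau^TG(\hat\zeta)$. Admissibility and Lemma 3.2(ii) give

$$\|\Delta\|_H^2\le-\omega_\nu(\Delta)\le\nu^TG(\hat\zeta)\le kt .$$

By the triangle and Cauchy–Schwarz inequalities,

$$F(z)\le\Big(\sqrt{F(\hat z)}+\sqrt{kt}\Big)^2\le(1+k)\big(F(\hat z)+t\big)=(1+k)R_\tau .\qquad\square$$

### 3.2 Optimality of the Relaxation

We need a normalized form of the hardness of norm maximization [2]. Its proof uses the collision value of a projection game [4].

**Lemma 3.3** *Fix $\delta\in(0,1)$. Given a rational polytope $K\ni0$ described by inequalities, it is $NP$-hard to distinguish the cases*

$$\text{(A)}\quad 1\le\max_{u\in K}\|u\|^2\le1+\delta,\qquad\qquad\text{(B)}\quad\max_{u\in K}\|u\|^2\le\delta .$$

*Proof* Take a Label Cover instance with $\epsilon=\delta/4$, having $n_1$ left and $n_2$ right vertices. For each left vertex $i$, introduce variables $t_{i,s}\ge0$, indexed by labels, with $\sum_st_{i,s}\le1$. For a right vertex $l$ and a label $s'$, let $f_{l,s'}(t)$ be the average over the edges $e=(i,l)$ of $\sum_{s:\pi_e(s)=s'}t_{i,s}$.

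Choose positive rationals with $1\le\eta_1^2n_2\le1+\delta/2$ and $\eta_2^2n_1\le\delta/2$. Let $K$ be the set of vectors $(\eta_1f(t),\eta_2t)$. It has an inequality description of polynomial size, and $\|\eta_2t\|^2\le\delta/2$. Since $\sum_{s'}f_{l,s'}\le1$,

$$\|f(t)\|^2\le\sum_l\max_{s'}f_{l,s'}(t)\le n_2 .$$

A labeling that satisfies all edges attains $n_2$, which gives (A).

For any $t$, give each right vertex $l$ a label maximizing $f_{l,s'}(t)$. Label each left vertex $i$ at random, choosing $s$ with probability at least $t_{i,s}$. The expected fraction of satisfied edges is at least $\|f(t)\|^2/n_2$. If no labeling satisfies more than a $\delta/4$ fraction, then (B) follows. □

The next lemma is the main reduction. It turns the gap of a single instance into a hardness result for its pattern.

**Lemma 3.4** *Let an instance $I$ of $CQBP(\Pi)$ and rationals $s_1,s_2$ satisfy $R(I)<s_1<s_2<F^*(I)<\infty$. Then it is $NP$-hard to distinguish instances of $CQBP(\Pi)$ with $F^*\le s_1$ from those with $F^*>s_2$. This holds even when a feasible point is supplied and $LICQ$ holds at every lower level feasible point.*

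*Proof* By (2) and Lemma 3.1(ii), there are rational $\hat\zeta\in\Omega$ and $\xi\in\Sigma^{N'}$ with

$$F(\hat z)+\|\xi\|_H^2<s_1,\qquad \omega_j(\xi)>g_j:=G_j(\hat\zeta)\quad(j\in\Lambda_q). \tag{4}$$

The feasible set of $I$ is a finite union of rational polyhedra, so we can also fix a feasible $\zeta^0$ with rational entries. Implied constants below depend only on these fixed objects. Let $\delta>0$ be a small rational, and let $K\subset\mathbb R^d$ be as in Lemma 3.3.

*Construction.* For $u\in\mathbb R^d$ put $\xi_u=[u_1\xi,\dots,u_d\xi]$. Then

$$\|\xi_u\|_H=\|\xi\|_H\|u\|,\qquad\langle\lambda_j(\xi_u),a_j(\xi_{u'})\rangle=\omega_j(\xi)\langle u,u'\rangle .$$

Let $\tilde Y_j$ be the set of matrices $[a,a_j(\xi_u)]$ for which some $\theta\in[0,1]$ satisfies

$$P_j(a)\le\theta P_j(\hat a_j)+(1-\theta)p_j,\qquad u\in\theta K. \tag{5}$$

Since $\omega_j(\xi)>0$, we have $a_j(\xi)\neq0$, so $u$ is a linear function of $a_j(\xi_u)$. Eliminating the single variable $\theta$ therefore gives an inequality description of $\tilde Y_j$ of polynomial size. Also,

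$$Y_j\times\{0\}\subseteq\tilde Y_j\subseteq Y_j\times\{a_j(\xi_u):u\in K\}. \tag{6}$$

To obtain $LICQ$, add $\eta^i$ to the right hand side of the $i$th inequality of $\tilde Y_j$, and call the result $Y_j'$. If a minimal dependent set of rows is active at some point, then $\eta$ is a root of a nonzero polynomial whose coefficients have polynomial encoding length. This is impossible for $0<\eta\le2^{-\ell}$, with $\ell$ a suitable polynomial in the input size. By the sensitivity bounds for linear inequalities [23, Chapter 10], we can choose $\eta$ of polynomial length so that, in addition, $Y_j'$ lies within distance $\delta^3$ of its subset $\tilde Y_j$. The active rows of each $Y'_j$ are now independent at every point, and (c) gives $LICQ$.

The new instance $I'$ has $N+dN'$ columns, target $[\bar z,0]$, linear term $[c,0]$ and lower level sets $Y_j'$. Its upper level constraint requires the first $N$ columns of $Ez$ to be within $\delta$ of $Z$ in the maximum norm.

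*Claim.* Suppose $\zeta$ is stationary for $I'$ and has norm $O(1)$. Suppose also that its first $N$ columns satisfy $Ez\in Z$ and that $\lambda_j\in N_{\tilde Y_j}(a_j)$ for all $j$. Then, for small $\delta$, the KKT point of $I'$ with the same $x$ is feasible and lies within $O(\delta^{3/2})$ of $\zeta$.

Indeed, the gaps of $\zeta$ in $I'$ are $O(\delta^3)$. Lemma 3.2(ii) and (1) give the distance bound, and feasibility follows from it.

By (6), the claim applies to $[\zeta^0,0]$. So one lower level solve gives a feasible point of $I'$.

*Case (A).* Let $u^*$ have maximum norm in $K$, and put $\zeta^*=[\hat\zeta,\xi_{u^*}]$. This point is stationary, and $\theta=1$ in (5) shows that $a_j(\zeta^*)\in\tilde Y_j$. Let $(a,u,\theta)$ satisfy (5). Multiplying the first inequality of (5) by an optimal $\mu$ in (3) for $\hat\lambda_j$ gives

$$\langle\hat\lambda_j,a-\hat a_j\rangle\le(1-\theta)g_j .$$

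Since $\|u\|\le\theta\|u^*\|$ and $\|u^*\|\ge1$, we also have

$$\omega_j(\xi)\langle u^*,u-u^*\rangle\le-(1-\theta)\,\omega_j(\xi)\|u^*\|^2\le-(1-\theta)g_j .$$

The sum of these inequalities says that $\lambda_j(\zeta^*)\in N_{\tilde Y_j}(a_j(\zeta^*))$. By the claim and (4),

$$F^*(I')\le F(\hat z)+(1+\delta)\|\xi\|_H^2+O(\delta^{3/2})\le s_1$$

for all small $\delta$.

*Case (B).* We show that $F^*(I')>s_2$ for all small $\delta$, uniformly in $K$. Otherwise there are $\delta\to0$, polytopes of type (B), and feasible points $[\zeta,\zeta']$ of the corresponding instances with value at most $s_2$. Here $\zeta$ denotes the first $N$ columns. These points have norm $O(1)$. By (6), $a_j(\zeta)$ is within $\delta^3$ of $Y_j$, and $\|a_j(\zeta')\|=O(\sqrt\delta)$. Testing the normal cone condition with $[a,0]$ gives

$$\langle\lambda_j(\zeta),a-a_j(\zeta)\rangle\le\langle\lambda_j(\zeta'),a_j(\zeta')\rangle=O(\sqrt\delta)\qquad(a\in Y_j).$$

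The points $\zeta$ lie in a space of fixed dimension, so they have an accumulation point. It is feasible for $I$ and has value at most $s_2<F^*(I)$, a contradiction.

Fixing one sufficiently small $\delta$ completes the reduction. □

**Lemma 3.5** *The supremum defining $\gamma$ is unchanged if it is restricted to feasible instances.*

*Proof* Let $I$ be infeasible with $R(I)<\infty$. We construct feasible instances with arbitrarily large $F^*/R$. Fix a rational $\hat\zeta\in\Omega$, and let $\zeta^1$ be the KKT point with $x=0$. Since $Ez^1\notin Z$, we have $Ez^1\neq E\hat z$, so $V\ne\Sigma$. By Lemma 3.1(ii) and a small perturbation, there is a rational $\xi\in\Sigma^{N'}$ with all $\omega_j(\xi)>0$ and $Ez(\xi)\ne0$.

For an integer $t>0$, append $N'$ columns with zero target and zero linear term. Use the sets

$$Y_j\times\operatorname{conv}\{0,t\,a_j(\xi)\},\qquad Z_t=\operatorname{conv}\{[E\hat z,0],\ [Ez^1,tEz(\xi)]\}.$$

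The point $[\zeta^1,t\xi]$ is feasible. The point $[\hat\zeta,0]$ and (2) bound $R$ independently of $t$.

Suppose $F^*$ stays bounded along a sequence $t\to\infty$. At the optimal points, the weight of the second endpoint of $Z_t$ then tends to zero. Their first $N$ columns accumulate at a feasible point of $I$, which is impossible. □

**Theorem 3.2** *Let $\Pi$ satisfy (a)–(d).*

*(i) If $\rho>\gamma$, then a polynomial time algorithm computes $v\in[0,\infty]$ with $v\le F^*\le\rho v$ for every instance of $CQBP(\Pi)$.*

*(ii) If $1\le\rho<\gamma$, then it is $NP$-hard to compute such a $v$, or a feasible point of value at most $\rho F^*$. This holds even under $LICQ$ and with a feasible point supplied.*

*Proof* (i) Choose $\epsilon>0$ with $(1-\epsilon)\rho\ge\gamma$, and a ball $U\subset D$ of positive vectors. For each $\tau\in D$, the ball $(1-\epsilon)\tau+\epsilon U$ lies in $D$ and meets a fixed, sufficiently fine rational grid. Hence there is a finite rational set $D_0\subset D$ such that each $\tau\in D$ has some $\tau'\in D_0$ with $\tau'\ge(1-\epsilon)\tau$.

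Since $F$ and $G$ are nonnegative, $R_{\tau'}\ge(1-\epsilon)R_\tau$. So $v=\max_{\tau'\in D_0}R_{\tau'}$ satisfies $(1-\epsilon)R\le v\le R$. The claim follows from Lemma 3.2(i) and the definition of $\gamma$.

(ii) By Lemma 3.5, some feasible instance has $F^*>\rho R$. Apply Lemma 3.4 with $s_2>\rho s_1$. □

### 3.3 Determination of the Gap

We first describe admissibility in dual terms. Let $w=(w',w'')\in\mathbb R^r\times\mathbb R^r$, with blocks $w_j'$ and $w_j''$. Define $v_w\in V$ by

$$\langle v_w,\zeta\rangle_H=\sum_j\big(\langle w_j',a_j(\zeta)\rangle+\langle w_j'',\lambda_j(\zeta)\rangle\big)\qquad(\zeta\in V), \tag{7}$$

and put

$$b_j(w)=-\langle w_j',w_j''\rangle,\qquad \Psi_\theta(w)=\|v_w\|_H^2-4\sum_j\theta_jb_j(w).$$

For $w$ with several columns, $v_w$ is defined column by column.

**Lemma 3.6** *Let $\nu>0$ and $\theta_j=1/\nu_j$. The form $\|\cdot\|_H^2+\omega_\nu$ is negative definite on some $r$-dimensional subspace of $V$ if and only if $\Psi_\theta$ is positive definite. Consequently, $\kappa$ is the value of the semidefinite program*

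$$\inf\big\{k:\ \omega_t\le k\|\cdot\|_H^2\text{ on }\Sigma,\quad \Psi_\theta\succ0,\quad t,\theta>0,\quad t_j\theta_j\ge1\ \ \forall j\big\}. \tag{8}$$

*Proof* Use an $H$-orthonormal basis of $V$, and let $\Phi$ be the matrix of $\zeta\mapsto(a,\lambda)$. With $\Gamma$ as in the proof of Theorem 3.1, put

$$J=\begin{bmatrix}0&\Gamma\\ \Gamma&0\end{bmatrix},\qquad W=\begin{bmatrix}I&\Phi^T\\ \Phi&-2J^{-1}\end{bmatrix}.$$

The two Schur complements of $W$ are $I+\frac12\Phi^TJ\Phi$ and $-2J^{-1}-\Phi\Phi^T$. They represent $\|\cdot\|_H^2+\omega_\nu$ on $V$ and $-\Psi_\theta$ on $\mathbb R^{2r}$. The matrix $-2J^{-1}$ has $r$ negative eigenvalues. Writing $n_-$ for the number of negative eigenvalues, we get

$$r+n_-(\|\cdot\|_H^2+\omega_\nu)=n_-(W)=n_-(-\Psi_\theta)\le 2r.$$

This proves the equivalence. Formula (8) follows on substituting $t=k\tau$. □

**Lemma 3.7** *Let $\mathcal P$ be a nonempty convex set of quadratic forms on a finite dimensional space $U\neq\{0\}$, none of which is positive definite. Then there are $N$ and a nonzero $w\in U^N$ with $p(w)\le0$ for all $p\in\mathcal P$.*

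*Proof* Separate $\mathcal P$ from the open cone of positive definite forms. This gives a nonzero $W\succeq0$ with $\langle p,W\rangle\le0$ on $\mathcal P$. Write $W=ww^T$. □

**Theorem 3.3** *Every pattern satisfying (a)–(d) has $\kappa>0$ and*

$$1+\kappa/2\le\gamma\le1+\kappa .$$

*If $\dim V=r$, then $\gamma=1+\kappa$.*

*Proof* In an admissible triple, $\nu$ is bounded away from the origin and $\tau$ is bounded. So $\kappa>0$. The upper bound follows from Theorem 3.1(iii). For the lower bounds, fix rationals $0<k<k_1<\kappa$.

*Part 1: a certificate.* Let $\Theta$ be the set of $\theta$ for which some positive $\tau\in D$ satisfies $\theta_j\ge1/(k_1\tau_j)$ for all $j$. This set is convex. By Lemma 3.6, no $\Psi_\theta$ with $\theta\in\Theta$ is positive definite. Lemma 3.7 gives $w\ne0$ with $\Psi_\theta(w)\le0$ on $\Theta$. Each $\theta_j$ may be increased without bound, so all $b_j(w)\ge0$. Moreover,

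$$k_1\|v_w\|_H^2\le4\psi(w),\qquad\text{where }\ \psi(w):=\inf_{\tau\in D,\ \tau>0}\ \sum_j\frac{b_j(w)}{\tau_j}.$$

Replace $w$ by $(w'-\eta w'',\,w''-\eta w')$ for a small $\eta>0$. Each $b_j$ grows by at least $\eta(\|w_j'\|^2+\|w_j''\|^2)$. Since $D$ is bounded, $\psi$ grows by at least a positive constant times $\eta$, while $v_w$ changes by $O(\eta)$. We obtain

$$k\|v_w\|_H^2<4\psi(w). \tag{9}$$

Indeed, if the original $v_w$ was zero, the left side is $O(\eta^2)$. Otherwise we use $k<k_1$.

Now append to $w$ a small column with all $b_j>0$, and round $w$ to a rational matrix. The function $\psi$ is nondecreasing in $b$ and continuous for $b>0$. So we may assume that $w$ is rational, that all $b_j=b_j(w)$ are positive, and that (9) holds. Let $N$ be its number of columns, and write $v=v_w$ and $\psi=\psi(w)$.

The infimum defining $\psi$ is now attained at some $\tau^*>0$. Put $g_j=b_j/(2\tau_j^{*2})$. The optimality condition at $\tau^*$ gives

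$$\sigma_D(g)=g^T\tau^*=\psi/2.$$

*Part 2: an instance with gap above $1+k/2$.* Let $1/\epsilon$ be a large integer. Choose positive rationals $d_j\le b_j/\tau_j^*$ within $\epsilon$ of $b_j/\tau_j^*$. Let $h_j$ be the piecewise linear interpolant of $b_jt^2/2-d_jt$ on $[-1/\epsilon,1/\epsilon]$, with nodes at the multiples of $\epsilon$. Let $e_j$ be the first unit vector of $\mathbb R^{r_j}$. Define an instance with $N+1$ columns by

$$Y_j=\{[t\,w_j'',\,s\,e_j]:\ |t|\le1/\epsilon,\ s\ge\epsilon h_j(t)\},\qquad Z=\{0\},$$

$$\bar z=[z(v)/2,\,0],\qquad c=-M^T\hat\lambda,\qquad\text{where }\hat\lambda_j=[0,\,-e_j/\epsilon].$$

The point $\hat\zeta=(0,0,\hat\lambda)$ lies in $\Omega$, and $G_j(\hat\zeta)=-\min h_j\le d_j^2/(2b_j)\le g_j$. By (2),

$$R\le R_0:=\tfrac14\|v\|_H^2+\tfrac12\psi .$$

Suppose that, for arbitrarily small $\epsilon$, there is a feasible $\zeta$ of value at most $(1+k/2)R_0$. Write $\zeta-\hat\zeta=[\Delta,\Delta']\in V^{N+1}$, where $\Delta'$ is the last column. This matrix is bounded independently of $\epsilon$. Write $a_j(\zeta)=[t_jw_j'',s_je_j]$. The numbers $t_j$ are bounded, because $b_j>0$ implies $w_j''\ne0$.

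By the normal cone condition, $(t_j,s_j)$ maximizes

$$t\,\langle\lambda_j(\Delta),w_j''\rangle+s\,\big(\langle\lambda_j(\Delta'),e_j\rangle-1/\epsilon\big)$$

over the epigraph of $\epsilon h_j$. For small $\epsilon$, the number $\langle\lambda_j(\Delta),w_j''\rangle$ is therefore $1+O(\epsilon)$ times a subgradient of $h_j$ at $t_j$. Hence

$$\langle\lambda_j(\Delta),w_j''\rangle=b_jt_j-b_j/\tau_j^*+O(\epsilon),\qquad\langle w_j',a_j(\Delta)\rangle=-b_jt_j .$$

Substituting in (7) gives $\langle v,\Delta\rangle_H=-\psi+O(\epsilon)$. Thus

$$2R_0+O(\epsilon)=\langle v,\,v/2-\Delta\rangle_H\le\|v\|_H\sqrt{(1+k/2)R_0}.$$

Letting $\epsilon\to0$ yields $4R_0\le(1+k/2)\|v\|_H^2$, that is, $4\psi\le k\|v\|_H^2$. This contradicts (9). So $F^*>(1+k/2)R_0$ for small $\epsilon$, and $R>0$ by Lemma 3.2(i). Letting $k$ increase to $\kappa$ proves $\gamma\ge1+\kappa/2$, including when $\kappa=\infty$.

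*Part 3: the case $\dim V=r$.* By Part 2 we may assume $\kappa<\infty$. Every admissible triple has $V_-=V$. Apply Lemma 3.7 to the forms $-\|\cdot\|_H^2-\omega_\nu$ on $V$, where $0<\nu\le k_1\tau$ for some $\tau\in D$. We obtain a nonzero $v\in V^N$ with $\|v\|_H^2+\omega_\nu(v)\ge0$ for all these $\nu$.

Put $g_j=\max\{0,-\omega_j(v)\}$. Take $\nu_j=k_1\tau_j$ where $g_j>0$, and let the other components of $\nu$ tend to zero. This gives $\|v\|_H^2\ge k_1\sigma_D(g)$. Hence $\|v\|_H^2>k\sigma_D(g)$, and by continuity we may take $v$ rational.

Consider the instance

$$c=0,\qquad Z=\{0\},\qquad Y_j=\operatorname{conv}\{0,a_j(v)\},\qquad\bar z=(1+1/k)\,z(v).$$

The origin is feasible, and by Theorem 3.1(i) it is the only feasible point. So $F^*=(1+1/k)^2\|v\|_H^2$. On the other hand, $v\in\Omega$ and $G(v)=g$, so (2) gives $R\le(k^{-2}+k^{-1})\|v\|_H^2$. Therefore $F^*/R\ge1+k$, and the result follows. □

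**Corollary 3.1** *Assume $P\ne NP$, and let $\Pi$ satisfy (a)–(d).*

*(i) $CQBP(\Pi)$ has a polynomial time constant factor approximation algorithm if and only if, for some $\nu>0$, the form $\omega_\nu$ has $r$ negative eigenvalues on $V$. It never has a polynomial time approximation scheme.*

*(ii) If $\dim V=r$, the infimum of the attainable factors is $1+\kappa$, both for the optimal value and for feasible points.*

*(iii) If $E=[I\ 0]$, so that the upper level constraint is $x\in Z$, then (ii) applies and $\kappa<\infty$.*

*Proof* After scaling $\nu$, the condition in (i) is equivalent to $\kappa<\infty$. So (i) and (ii) follow from Theorems 3.1–3.3. In (iii), $V=\{\zeta\in\Sigma:x=0\}$ has dimension $r$, and $\sum_j\omega_j$ is negative definite on it by (1). □

**Remark 3.1**

1. When $\kappa<\infty$, Theorem 3.1 provides the starting point and the connectedness assumed in [10]. Any method that starts from the output of Algorithm 1, stays feasible and never increases $F$ inherits the factor $1+k$.
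2. Theorem 3.1 also applies when the matrices are part of the input, provided a rational admissible triple is given.
3. The guarantee extends to nonquadratic objectives. Let $F\ge0$ be twice continuously differentiable with $2H\preceq\nabla^2F\preceq2\chi H$ everywhere, where $H$ acts on each column. Step 1 is still a convex problem. Nonnegativity gives $|\langle\nabla F(z),\Delta\rangle|\le2\sqrt{\chi F(z)}\,\|\Delta\|_H$, so $\sqrt{F(z+\Delta)}\le\sqrt{F(z)}+\sqrt\chi\,\|\Delta\|_H$. An exact solution of Step 1 therefore leads to the factor $1+\chi k$.

## 4 Illustrative Examples

For $q=1$, the number $\kappa$ is a ratio of eigenvalues, taken relative to $\|\cdot\|_H^2$. Let $\alpha>0$ be the largest eigenvalue of $\omega_1$ on $\Sigma$, so that $D=[0,1/\alpha]$. If the $r$th smallest eigenvalue of $\omega_1$ on $V$ exists and equals $-\beta<0$, the Courant–Fischer theorem gives $\kappa=\alpha/\beta$. Otherwise $\kappa=\infty$. The thresholds below assume $P\neq NP$.

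**Example 4.1** Consider

$$\min\ \|x-\bar x\|^2+\|y-\bar y\|^2\quad\text{subject to}\quad x\in Z,\quad y=\operatorname{proj}_Y(-Bx-c),$$

where $B$ has spectral norm $b>0$. Here $\omega_1=-\|y\|^2-\langle y,Bx\rangle$, so $\alpha=(\sqrt{1+b^2}-1)/2$ and $\beta=1$. The threshold is

$$\frac{1+\sqrt{1+b^2}}2 .$$

The weights depend only on $b$, and Step 2 is one lower level solve. For rational $b$, the same threshold therefore holds when $B$ is part of the input and has norm at most $b$.

To see the steps, take $n=m=N=1$, $B=4/3$, $c=0$, $Z=\{0\}$, $Y=[0,1]$ and $(\bar x,\bar y)=(0,4)$. With $\tau=3$, Step 1 minimizes $(y-4)^2+3y^2$ and gives $\hat y=1$ and $R_\tau=12$. Step 2 returns $y=0$, with $F=16$. The ratio $4/3$ equals $1+\kappa$.

If instead $B=0$ and the lower level constraint is $Lx+y\in Y$, the same formula holds with $b$ the spectral norm of $L$. Letting $b$ grow shows that arbitrary polyhedral lower level constraints on $(x,y)$ admit no constant factor, even with $H=I$, $Q=I$, $B=0$ and $LICQ$. □

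**Example 4.2** This example shows the effect of a coupling constraint. For a fixed rational $s$, consider

$$\min\ \|x-\bar x\|^2+\|y-\bar y\|^2\quad\text{subject to}\quad x+sy\in Z,\quad y=\operatorname{proj}_Y(x-c).$$

The pattern has $n=m=r=1$ and $\omega_1=y(x-y)$, so $\alpha=(\sqrt2-1)/2$. On the line $V$ we have $x=-sy$, and hence $\omega_1=-(1+s)y^2$ and $\|\zeta\|_H^2=(1+s^2)y^2$. For $s>-1$ the threshold is

$$1+\frac{(\sqrt2-1)(1+s^2)}{2(1+s)} .$$

For $s\le-1$ no constant factor is attainable, even with a feasible point supplied. Table 1 lists some values. □

**Table 1** Thresholds in Example 4.2

| $s$ | $1$ | $0$ | $-0.5$ | $-0.9$ | $\le-1$ |
|---|---|---|---|---|---|
| Threshold | $1.207$ | $1.207$ | $1.518$ | $4.749$ | $\infty$ |

**Example 4.3** Local optimality alone gives no approximation factor. Let $F=x^2+\|y\|^2$, and let $y(x)$ be the projection of $(5x-4,2)$ onto the triangle with vertices $(0,0)$, $(1,2)$ and $(2,0)$. Then $y(0)=0$, so $F^*=0$. For $x=1+t$ with $0\le t\le1$,

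$$y(x)=(1+t,\,2-2t),\qquad F=6-4t+6t^2 .$$

Thus $x=4/3$ is a strict local minimizer of value $16/3$. The problem has the form of Example 4.1, so Algorithm 1 returns a point of value at most $(1+k)F^*=0$, which is the global minimizer. □

## 5 Conclusion

For each pattern satisfying (a)–(d), the convex gap relaxation has the best worst case factor among polynomial time bounds on the optimal value, unless $P=NP$. An inertia condition decides whether this factor is finite. When the condition holds, two convex quadratic programs produce a feasible point with a global guarantee, including in the presence of coupling constraints. For $\dim V=r$, the threshold is exactly $1+\kappa$. For $\dim V>r$, we locate $\gamma-1$ only within a factor of two, and our algorithm for feasible points is proved to reach only factors above $1+\kappa$. We have not determined whether a feasible point within every factor above $\gamma$ can be found in polynomial time for all such patterns.
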